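# The Limits of Penalty-based Bilevel Reinforcement Learning over Restricted Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel reinforcement learning (RL) require that every stationary point of the penalty be optimal for the follower. Shen, Yang and Chen (2024) state this property for every convex policy class. We determine exactly when it holds: the class must be closed under an explicit family of state-wise mixtures, a condition we call *link-convexity*. On link-convex classes, the value and Nikaido–Isoda penalties are gradient dominated. On any other class, under any continuous parameterization, there is a Markov decision process in which **every** Lipschitz penalty has an infeasible stationary point, and there is a zero-sum Markov game with no equilibrium. Link-convexity rules out parameter sharing, and a polytope has it only if it is a product over states. The failure can also be large. For any class of constant diameter with far fewer parameters than states, and any initialization, there is an instance on which the penalty method stays near return 0 forever, although the class attains return near 1.

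## 1 Introduction

In bilevel RL, a leader chooses a variable $x$ that determines a Markov decision process (MDP), and a follower responds with the best policy in a class $\Pi$. Reward shaping, RL from human feedback and Stackelberg Markov games all have this form.

Shen, Yang and Chen (2024), abbreviated SYC below, replace the follower's optimality constraint by a penalty. Their algorithm, PBRL, runs projected gradient descent on the penalized objective. The analysis has two parts. Their Theorem 1 shows that PBRL finds stationary points. Their Lemmas 2 and 3 show, through gradient dominance, that such points are nearly feasible once the penalty constant is large. Their Lemmas 12 and 13 carry this over to a zero-sum game at the lower level.

These landscape lemmas are stated for all convex policy classes. However, the proof of Lemma 2 exchanges a maximum over $\Pi$ with an expectation over states. This is valid when $\Pi$ is a product over states, which includes the tabular class, but the lemma is false for general convex classes (Example 1).

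A single counterexample leaves much open. The lemma might hold for many non-product classes, or a better penalty might succeed where the value penalty fails. Since applications use policies with shared parameters, we ask:

> **For which policy classes does bilevel RL admit a penalty whose stationary points are feasible?**

### 1.1 Our contributions

We give a necessary and sufficient condition that refers only to the class. On convex classes it shows that the value penalty cannot be improved: if some penalty works for every MDP, then the value penalty does. The competing penalty may depend arbitrarily on the MDP and may be arbitrarily expensive to compute.

We then prove stronger lower bounds for polytopes and for classes with few parameters. Finally, we show that the same condition governs the zero-sum extension.

| Policy class | Result | Theorems |
|---|---|---|
| Link-convex | Value and Nikaido–Isoda penalties are gradient dominated, and $\lambda=O(\delta^{-1})$ gives gap $\delta$ | 1, 5 |
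| Any other class | Every penalty fails on some MDP, and some zero-sum game has no equilibrium | 1, 5 |
| Non-product polytope | Infeasible local solutions exist at every positive discount, and the value penalty is NP-hard on copies of the class | 2 |
| Far fewer parameters than states | The landscape is essentially arbitrary, and PBRL can be trapped from any given start | 3, 4 |

*Table 1: Summary of results.*

### 1.2 Related works

**Bilevel RL.** Work after SYC improves the rates for tabular entropy-regularized followers (Yang et al., 2025), or under Polyak–Łojasiewicz assumptions (Zeng et al., 2026; Zheng et al., 2026). Gaur et al. (2026) exhibit a smooth parameterization with a suboptimal stationary point, and then analyze a local response under strong regularization. We know of no earlier lower bound in this setting that covers all penalties.

**Policy-based RL.** Agarwal et al. (2021) prove gradient dominance for the tabular class. The closest work to ours is Bhandari and Russo (2024), who give a sufficient condition based on closure under policy improvement, and a two-state class with a suboptimal local optimum. For other convex classes, known guarantees carry an approximation error (Scherrer and Geist, 2014) or assume gradient dominance (Sherman et al., 2025). For memoryless policies under partial observation, Vlassis et al. (2012) prove NP-hardness, and Müller and Montúfar (2022) describe the nonconvex occupancy sets. These works give sufficient conditions or treat particular classes, whereas our characterization covers all classes. Grand-Clément et al. (2024) ask a related question about uncertainty sets in robust MDPs.

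**Games and proof techniques.** Bowling and Veloso (2004) show by example that convex policy restrictions can destroy equilibria in stochastic games. We borrow four ideas:

- Concavity in occupancy measures is used as in Zhang et al. (2020).
- The separation argument in Lemma 1 follows the comparison of experiments of Blackwell (1953).
- Topological criteria for convexity, of which Lemma 3 uses one, go back to Aumann (1936).
- Hiding a latent state behind a random partition appears in lower bounds for agnostic RL (Sekhari et al., 2021).

## 2 Problem Formulations

### 2.1 Bilevel RL over a policy class

The state and action sets $\mathcal S,\mathcal A$ are finite, with $n=|\mathcal S|$. A policy is a matrix with rows $\pi_s=\pi(\cdot|s)$. Unmarked norms are Euclidean.

An *environment* consists of a transition kernel $P$, an initial distribution $\rho>0$ and a discount $\gamma\in[0,1)$. Put
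$$\bar P(s'|s,a)=\gamma P(s'|s,a)+(1-\gamma)\rho(s'),\qquad \nu=(1-\gamma)\min_s\rho(s).$$
The discounted state distribution $d^\pi$ is the unique distribution satisfying
$$d^\pi(s')=\sum_{s,a}\mu^\pi(s,a)\bar P(s'|s,a),\qquad \mu^\pi(s,a)=d^\pi(s)\pi(a|s).\tag{2.1}$$
We call $\mu^\pi$ the occupancy measure. We use three elementary facts:

- All entries of $\bar P$ and $d^\pi$ are at least $\nu$.
- Equation (2.1) is linear in $\mu^\pi$. Hence a convex combination of occupancy measures is the occupancy measure of the policy obtained by normalizing its rows.
- Every strictly positive kernel equals $\bar P$ for some environment with uniform $\rho$, strictly positive $P$, and $\gamma$ close to 1.

An MDP is an environment together with a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$. Its normalized return is
$$J(\pi)=\langle r,\mu^\pi\rangle-\tau\sum_s d^\pi(s)h_s(\pi_s).$$
This is $1-\gamma$ times the value function of SYC. We fix $\tau\ge0$ and strongly convex, continuously differentiable regularizers $h_s$, bounded by $\|h\|_\infty$ on the simplex. The constructions behind our negative results use only continuity of $h_s$, so they also cover entropy.

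The follower's class is $\Pi=\{\pi_y:y\in\mathcal Y\}$, where $\mathcal Y\subset\mathbb R^{d_y}$ is compact and convex and $y\mapsto\pi_y$ is continuous. The parameterization is *direct* if $\pi_y=y$. Write $\Pi_s=\{\pi_s:\pi\in\Pi\}$, and call $\Pi$ a *product* if $\Pi=\prod_s\Pi_s$. The follower's gap and solution set are
$$\Delta(y)=\max_{\pi\in\Pi}J(\pi)-J(\pi_y),\qquad \mathcal Y^*=\{y\in\mathcal Y:\Delta(y)=0\}.$$

The bilevel problem minimizes a differentiable $f(x,y)$ over $x$ in a compact convex set $\mathcal X$, subject to $y\in\mathcal Y^*$ for the MDP chosen by $x$. PBRL runs projected gradient descent on $F_\lambda=f+\lambda p$ over $\mathcal X\times\mathcal Y$. The *value penalty* is $p=\Delta$.

### 2.2 Sound penalties

Let $p^\circ(y;v)$ be the Clarke directional derivative. It equals $\langle\nabla p(y),v\rangle$ when $p$ is continuously differentiable. A point $y\in\mathcal Y$ is *stationary* if $p^\circ(y;y'-y)\ge0$ for all $y'\in\mathcal Y$.

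**Definition 1 (Sound penalty).** A *penalty* for an MDP is a function $p$ that is Lipschitz near $\mathcal Y$, nonnegative on $\mathcal Y$, and has zero set $\mathcal Y^*$ in $\mathcal Y$. It is *sound* if all its stationary points lie in $\mathcal Y^*$.

Soundness is the least that an analysis through stationary points needs. Suppose it fails, and take $f$ constant and the MDP independent of $x$. Then the same infeasible point is stationary for $F_\lambda$ for every $\lambda$.

**Example 1 (after Bhandari and Russo).** Let $\mathcal S=\mathcal A=\{1,2\}$, and let action $a$ lead to state $a$. Take uniform $\rho$, $\gamma=1/2$ and $\tau=0$. Set $r(1,1)=2$, $r(2,2)=1$, and all other rewards to zero. Let $\Pi$ be the segment of policies that play action 1 with the same probability $q$ in both states. Then
$$J=\tfrac34-\tfrac34q+\tfrac32q^2.$$
The point $q=0$ is a strict local minimizer of the value penalty, with gap $3/4$. So convexity alone does not suffice for Lemmas 2 and 3 of SYC.

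## 3 Policy Classes That Admit a Sound Penalty

### 3.1 Link-convexity and occupancy sets

For policies $\pi,\pi'$ and weights $w\in(0,\infty)^{\mathcal S}$, define the state-wise mixture
$$(\pi\oplus_w\pi')_s=\frac{\pi_s+w_s\pi'_s}{1+w_s}.$$
Convexity is closure under constant weights, while a convex product is closed under all weights. The condition we need lies between the two.

Let $I_s$ be the set of $t>0$ for which $w_s\pi'_s-t\pi_s$ has both a positive and a negative entry. Explicitly, omitting ratios $0/0$,
$$I_s=\Big(w_s\min_a\frac{\pi'(a|s)}{\pi(a|s)},\ \ w_s\max_a\frac{\pi'(a|s)}{\pi(a|s)}\Big).$$
This open interval is empty if $\pi_s=\pi'_s$, and contains $w_s$ otherwise.

**Definition 2 (Link-convexity).** The weights $w$ are *linked* for $(\pi,\pi')$ if
$$\big(\min_s w_s,\ \max_s w_s\big)\subseteq\bigcup_s I_s.$$
A class $\Pi$ is *link-convex* if $\pi\oplus_w\pi'\in\Pi$ whenever $\pi,\pi'\in\Pi$ and $w$ is linked.

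Thus the weights may vary across states as long as the likelihood-ratio intervals leave no gap. Up to scale, these are the mixtures that an environment can produce by visiting states at different rates under $\pi$ and $\pi'$.

**Lemma 1 (Occupancy sets).** *A class $\Pi$ is link-convex if and only if $\{\mu^\pi:\pi\in\Pi\}$ is convex in every environment.*

The proof is in Appendix B.1.

### 3.2 The characterization

The next lemma replaces the step of SYC that needs a product. Its proof builds a second environment to certify that the direction is feasible.

**Lemma 2 (Improving direction).** *Let $\Pi$ be compact and link-convex. For every MDP and all $\pi,\pi^*\in\Pi$, there is a direction $v$ with*
$$\pi+\tfrac{\nu^2}{4}v\in\Pi,\qquad \|v\|\le\frac{\sqrt2}{\nu},\qquad \langle\nabla J(\pi),v\rangle\ge J(\pi^*)-J(\pi).$$

For the converse, a sound penalty forces the solution set to be topologically trivial. A fixed-point theorem turns this into convexity.

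**Lemma 3 (Soundness forces convexity).** *Fix an environment and a continuous parameterization. If a sound penalty exists for every reward, then $\{\mu^\pi:\pi\in\Pi\}$ is convex.*

These lemmas are proved in Appendices B.2 and B.3. Together with Lemma 1 they give our main result.

**Theorem 1 (Characterization).** *For a compact convex class $\Pi$ with the direct parameterization, the following are equivalent.*

*(a) $\Pi$ is link-convex.*

*(b) In every MDP, every $\pi\in\Pi$ satisfies $\max_{\pi'\in\Pi}\langle\nabla J(\pi),\pi'-\pi\rangle\ge\frac{\nu^2}{4}\Delta(\pi)$.*

*(c) Every MDP has a sound penalty.*

*Suppose these hold and $f(x,\cdot)$ is $L$-Lipschitz. Then, with the value penalty, every stationary point of $F_\lambda(x,\cdot)$ has $\Delta\le\sqrt2L/(\nu\lambda)$.*

*Moreover, (c) implies (a) for every continuous parameterization, whether or not $\Pi$ is assumed convex. This needs (c) only for MDPs with uniform $\rho$ and strictly positive $P$.*

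See Appendix B.4. The theorem also applies to the Bellman penalty of SYC. That function is convex in the policy, so it is sound whenever its zero set is correct. On a convex class that is not link-convex, its zero set must therefore be wrong for some MDP.

### 3.3 Which classes are link-convex?

Link-convex classes are close to products in two senses. Below, $\dim$ denotes affine dimension.

**Corollary 1 (No parameter sharing).** *Let $\Pi$ be compact and link-convex.*

*(a) $\dim\Pi=\sum_s\dim\Pi_s$. Hence every Lipschitz parameterization of $\Pi$ has $d_y\ge\sum_s\dim\Pi_s$.*

*(b) Let $\sigma$ agree with $\pi'\in\Pi$ on some states and with $\pi\in\Pi$ on the rest. Then some $\hat\pi\in\Pi$ satisfies $\sigma/2\le\hat\pi\le2\sigma$ entrywise. In particular, $\sigma\in\Pi$ if $\sigma$ is deterministic.*

So if a Lipschitz class, such as a log-linear or neural class, varies on more states than it has parameters, then some MDP has no sound penalty.

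Nevertheless, link-convexity is strictly weaker than being a convex product.

**Proposition 1 (Euclidean balls).** *Let $|\mathcal A|=2$, and identify a policy with a point of $[0,1]^n$. Consider the ball of radius $R\le1/2$ around the uniform policy. It is link-convex if $R\le1/(20\sqrt n)$. It is not link-convex if $n\ge3$ and $R\ge2/\sqrt{n-2}$.*

The proofs are in Appendices B.5 and B.6.

## 4 Lower Bounds for the Penalty-based Algorithm

The stationary point supplied by Theorem 1 could be a saddle, and its gap could be small. We now obtain local minimizers for polytopes, and local minimizers with large gaps for classes with few parameters.

### 4.1 Polytopes of policies

Let $\Pi^m$ denote the class on $m$ copies of $\mathcal S$ that chooses a member of $\Pi$ independently on each copy.

**Theorem 2 (Dichotomy for polytopes).** *Fix a polytope $\Pi$, a discount $\gamma\in(0,1)$, and $\tau=0$. If $\Pi$ is a product, then it is link-convex, and $\max_{\Pi^m}J$ is the value of a linear program of polynomial size. Otherwise the following hold.*

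*(a) In some MDP with discount $\gamma$ and uniform $\rho$, the value penalty has an infeasible local minimizer. In particular, $\Pi$ is not link-convex.*

*(b) If $\Pi$ and $\gamma$ are rational, it is NP-hard to compute $\max_{\Pi^m}J$ within $m^{-6}$, given an MDP with discount $\gamma$ and uniform $\rho$.*

The proof is in Appendix C.1. Part (b) concerns the inner loop of PBRL, which must solve this maximization. Any fixed polyhedral coupling between states makes the value penalty hard to evaluate.

### 4.2 Classes with few parameters

Measure distances between policies by
$$D(\pi,\pi')=\frac1{2n}\sum_s\|\pi_s-\pi'_s\|_1.$$
Let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net of $\Pi$. For $g:\mathcal S\times\mathcal A\to[0,1]^k$, define the statistic
$$\bar g(\pi)=\frac1n\sum_{s,a}\pi(a|s)g(s,a).$$
Each coordinate of $\bar g$ is 1-Lipschitz with respect to $D$.

**Theorem 3 (Arbitrary landscapes).** *Let $\Lambda\ge1$ and $\epsilon\in(0,1)$.*

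*(a) Let $\varphi:[0,1]^k\to[0,1]$ be $\Lambda$-Lipschitz. Put $\ell=\lceil3k\Lambda^2/\epsilon^2\rceil$ and $M=(\ell+1)^k$, and suppose*
$$n>32\,\ell M^2\log\Big(4kM\,\mathcal N\big(1/(8M\sqrt\ell)\big)\Big).\tag{4.1}$$
*For every $g$, some MDP with uniform $\rho$, discount $1-\ell^{-2}$ and rewards in $[0,1]$ satisfies*
$$|\langle r,\mu^\pi\rangle-\varphi(\bar g(\pi))|\le\epsilon\quad\text{for all }\pi\in\Pi.$$

*(b) Suppose $n$ exceeds a threshold that depends only on $\Lambda$, $\epsilon$ and an upper bound on $\mathcal N(\cdot)$. Then every $\Lambda$-Lipschitz function $\Phi:(\Pi,D)\to[0,1]$ is uniformly within $5\epsilon$ of the unregularized return of an MDP with uniform $\rho$ and rewards in $[0,1]$.*

The proof, in Appendix C.2, splits the states into random blocks. Every policy in the class behaves almost identically on all blocks. The environment can therefore use the block index as a memory in which it estimates $\bar g(\pi)$.

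Choosing $\varphi$ with two peaks gives a lower bound for PBRL.

**Theorem 4 (Failure from any initialization).** *Let $\epsilon\in(0,1/16]$ and $\omega\in(0,1/2]$. There is $C=\mathrm{poly}(1/\epsilon,1/\omega)$ with the following property. Suppose that $y\mapsto\pi_y$ is $G$-Lipschitz into $D$, that $\mathcal Y$ has diameter $R$, that $\Pi$ has $D$-diameter at least $2\omega$, and that*
$$n\ge C\,d_y\log(2+GR),\qquad \tau\|h\|_\infty\le\epsilon/2.$$
*Fix any $y_1\in\mathcal Y$. Each statement below holds for some MDP that is independent of $x$ and has uniform $\rho$, rewards in $[0,1]$ and $1/(1-\gamma)\le C$.*

*(a) We have $\max_\Pi J\ge1-\epsilon$, but PBRL with the value penalty, started at $y_1$, has $J(\pi_{y_t})\le5\epsilon$ for all $t$. This holds for every $f$ with values in $[0,1]$, every $\lambda\ge1/\epsilon$, and every step size $\alpha$ for which $F_\lambda$ is $(1/\alpha)$-smooth.*

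*(b) Every continuous $p$ with $\Delta\le p\le\Delta/(16\epsilon)$ has a local minimizer at which $\Delta\ge6\epsilon$.*

See Appendix C.3. The failure in (a) is not an approximation error, because the class nearly attains the largest possible return. The dependence on $d_y$ is optimal up to the factor $C$. Indeed, the tabular class with two actions has $n=d_y$ and $GR=1$, and its value penalty is sound.

## 5 Lower-level Zero-sum Games

Now let two players choose policies from compact classes $\Pi_1$ and $\Pi_2$. Player 1 maximizes, and player 2 minimizes, the normalized return $J(\pi_1,\pi_2)$ with stage payoff
$$r(s,a,b)-\tau h_s(\pi_{1,s})+\tau h_s(\pi_{2,s}).$$
SYC penalize by the Nikaido–Isoda function
$$\psi(\pi)=\max_{\pi_1'\in\Pi_1}J(\pi'_1,\pi_2)-\min_{\pi_2'\in\Pi_2}J(\pi_1,\pi'_2),$$
whose zeros are the equilibria.

**Theorem 5 (Characterization for zero-sum games).**

*(a) If $\Pi_1$ and $\Pi_2$ are link-convex, every zero-sum Markov game has an equilibrium in $\Pi_1\times\Pi_2$. If also $\tau>0$, then*
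$$\max_{\pi'\in\Pi_1\times\Pi_2}\langle\nabla\psi(\pi),\pi-\pi'\rangle\ge\frac{\nu^2}4\psi(\pi).$$
*In that case, for $L$-Lipschitz $f(x,\cdot)$, every stationary point of $f(x,\cdot)+\lambda\psi$ has $\psi\le2L/(\nu\lambda)$.*

*(b) If $\Pi_1$ is not link-convex, there is a game with an unrestricted second player in which $\min\psi>0$.*

The proof is in Appendix D. In case (b) the bilevel problem has no feasible point.

## 6 Concluding Remarks

The landscape guarantees of SYC for the value and Nikaido–Isoda penalties extend to link-convex classes and no further, and changing the penalty does not move this boundary. Guarantees for classes with shared parameters must therefore restrict the MDP or weaken the follower's solution concept.

Our results have three limitations. The characterization quantifies over all discount factors, and we treat a fixed discount only for polytopes. For fixed $\tau>0$, the negative results use rewards that are large relative to $\tau$, so they do not exclude guarantees under strong regularization. Finally, we do not know whether every convex class that is not link-convex has an MDP in which the value penalty has an infeasible local minimizer.

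# Appendix

For a matrix $v$, let $v^{(s)}$ keep row $s$ and set all other rows to zero. For a kernel $P$, let $P^\pi$ be the induced matrix on states. State distributions are row vectors.

## A Preliminary results

A nonempty compact metric space is *acyclic* if it has the rational Čech homology of a point. We use three classical facts.

- **(F1)** For locally Lipschitz $p$, the function $p^\circ(y;v)$ is upper semicontinuous in $(y,v)$ and convex in $v$ (Clarke, 1983, Proposition 2.1.1).
- **(F2)** A decreasing intersection of nonempty compact contractible sets is acyclic. This follows from continuity of Čech homology (Eilenberg and Steenrod, 1952, Chapter X).
- **(F3)** A set-valued self-map of a nonempty compact convex subset of $\mathbb R^d$, with closed graph and acyclic values, has a fixed point (Eilenberg and Montgomery, 1946).

**Lemma 4.** *If an MDP has a sound penalty, then $\mathcal Y^*$ is acyclic.*

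*Proof.* Let $p$ be sound, fix $c>0$, and put $Y_c=\{y\in\mathcal Y:p(y)\le c\}$. By (F2), it suffices to show that $Y_c$ is contractible.

Each $y$ with $p(y)\ge c$ has some $y'\in\mathcal Y$ with $p^\circ(y;y'-y)<0$. By (F1) and compactness, there are $\kappa>0$, relatively open sets $O_1,\dots,O_m$ covering $\{p\ge c\}$, and points $y_j\in\mathcal Y$, such that $p^\circ(u;y_j-u)\le-\kappa$ for $u\in O_j$.

Add $O_0=\{p<c\}$ and an arbitrary $y_0\in\mathcal Y$. Take a Lipschitz partition of unity $(\chi_j)$ subordinate to this cover, and let $T=\sum_j\chi_jy_j$. Then $T$ maps $\mathcal Y$ into itself. By (F1), $p^\circ(u;T(u)-u)\le-\kappa$ whenever $p(u)\ge c$.

The flow of $\dot u=T(u)-u$ is continuous and stays in $\mathcal Y$ by convexity. Along it, $p$ decreases at rate at least $\kappa$ while $p\ge c$. Hence $Y_c$ is forward invariant, and the flow map at time $\max_{\mathcal Y}p/\kappa$ sends all of $\mathcal Y$ into $Y_c$.

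The identity of $Y_c$ is therefore homotopic, within $Y_c$, to a map that factors through the convex set $\mathcal Y$. So $Y_c$ is contractible. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Multiplying $w$ by a positive constant does not affect whether it is linked.

**Link-convexity implies convexity of the occupancy set.** Fix an environment. Let $\pi,\pi'\in\Pi$ have occupancies $\mu,\mu'$ and state distributions $d,d'$. For $\beta\in(0,1)$, the measure $(1-\beta)\mu+\beta\mu'$ is the occupancy of $\pi\oplus_w\pi'$ with $w$ proportional to $d'/d$. So it suffices to show that $w=d'/d$ is linked.

Suppose $t\in(\min w,\max w)$ lies in no $I_s$. Then each row of $\mu'-t\mu$ is nonnegative or nonpositive, so
$$\|\mu'-t\mu\|_1=\|d'-td\|_1.$$
On the other hand, $\mu'-t\mu$ has entries of both signs, because its row sums do. By (2.1),
$$(d'-td)(s')=\sum_{s,a}\bar P(s'|s,a)\,(\mu'-t\mu)(s,a).$$
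Since $\bar P>0$, the triangle inequality is strict for each $s'$. Summing gives $\|d'-td\|_1<\|\mu'-t\mu\|_1$, a contradiction.

**The converse.** Let $w$ be linked for $\pi\ne\pi'$ in $\Pi$. We construct an environment in which $d^{\pi'}/d^\pi$ is proportional to $w$. In it, a convex combination of $\mu^\pi$ and $\mu^{\pi'}$ is the occupancy of $\pi\oplus_w\pi'$. Convexity of the occupancy set then gives $\pi\oplus_w\pi'\in\Pi$.

At each state with $\pi_s=\pi'_s$, reset $w_s$ to the weight of some state where the policies differ. This changes neither the mixture nor $\bigcup_sI_s$, and it does not enlarge the range of $w$. Every weight now lies in some interval, so
$$[\min w,\max w]\subseteq\bigcup_sI_s.\tag{B.1}$$

Define the planar vectors
$$z_{sa}=\big(\pi(a|s),\,w_s\pi'(a|s)\big),\qquad z_s=\sum_az_{sa}=(1,w_s),\qquad\bar z=\frac1n\sum_sz_s.$$
As $P$ ranges over all kernels, the tuples $\big(\sum_{s,a}P(s'|s,a)z_{sa}\big)_{s'}$ form a convex subset $\mathcal C$ of the affine space
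$$W=\Big\{u\in(\mathbb R^2)^{\mathcal S}:\sum_su_s=n\bar z\Big\}.$$
The kernel that stays in place shows that $z=(z_s)_s$ lies in $\mathcal C$.

We claim that $z$ is interior to $\mathcal C$ relative to $W$. If not, there are vectors $\phi_s\in\mathbb R^2$, not all equal, such that $z$ maximizes $\sum_s\langle\phi_s,u_s\rangle$ over $\mathcal C$. Put $H(u)=\max_s\langle\phi_s,u\rangle$ for $u\in\mathbb R^2$. The maximum over kernels equals $\sum_{s,a}H(z_{sa})$, so $H(z_{sa})=\langle\phi_s,z_{sa}\rangle$ for all $s,a$.

By sublinearity, $H=\langle\phi_s,\cdot\rangle$ on the cone generated by $\{z_{sa}\}_a$. This cone contains $(1,t)$ in its interior for each $t\in I_s$. By (B.1), $\nabla H(1,t)$ exists and is locally constant, hence constant, on $[\min w,\max w]$. Each $\phi_s$ is a subgradient of $H$ at $(1,w_s)$, so all $\phi_s$ are equal. This contradiction proves the claim.

For $\gamma$ close to 1, the tuple $\big((z_s-(1-\gamma)\bar z)/\gamma\big)_s$ lies in $W$ and is close to $z$, so it lies in $\mathcal C$. Thus some kernel satisfies
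$$z_{s'}=(1-\gamma)\bar z+\gamma\sum_{s,a}P(s'|s,a)z_{sa}\qquad\text{for all }s'.$$
Divide the first coordinate by $n$ and the second by $\sum_sw_s$. The results are (2.1) for $\pi$ and $\pi'$, with uniform $\rho$, $d^\pi=\mathbf1/n$ and $d^{\pi'}=w/\sum_sw_s$. ∎

### B.2 Proof of Lemma 2

If $\pi=\pi^*$, take $v=0$. Otherwise write $d,d^*$ for the two state distributions, and set
$$v_s=\frac{d^*(s)}{d(s)}(\pi^*_s-\pi_s).$$
Then $\|v\|\le\sqrt2\sum_sd^*(s)/d(s)\le\sqrt2/\nu$.

**Improvement.** Let $\pi_\beta$ be the policy with occupancy $(1-\beta)\mu^\pi+\beta\mu^{\pi^*}$. Its derivative at $\beta=0$ is $v$. Jensen's inequality for each $h_s$ gives
$$J(\pi_\beta)\ge(1-\beta)J(\pi)+\beta J(\pi^*).\tag{B.2}$$
Letting $\beta\downarrow0$ yields $\langle\nabla J(\pi),v\rangle\ge J(\pi^*)-J(\pi)$.

**Feasibility.** Put $c=\nu^2/4$ and $\tilde d=d-cd^*$, so that $\tilde d\ge3\nu/4$. Let $\delta_s=\frac12\|\pi_s-\pi_s^*\|_1$. By (2.1),
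$$\tilde d\,\bar P^\pi=\tilde d+e,\qquad\text{where } e=c\,d^*(\bar P^{\pi^*}-\bar P^\pi).$$
The entries of $e$ sum to zero and are at most $c\sum_s\delta_s$ in absolute value.

Let $A_s=\{a:\pi(a|s)>\pi^*(a|s)\}$ and $g(s,a)=\mathbf1[a\in A_s]-\pi^*(A_s|s)$. Then $|g|\le1$, and $g(s,\cdot)$ has mean $0$ under $\pi_s^*$ and mean $\delta_s$ under $\pi_s$. Define
$$\tilde P(s'|s,a)=\bar P(s'|s,a)-\frac{g(s,a)\,e(s')}{\sum_{u}\tilde d(u)\delta_u}.$$
The correction sums to zero over $s'$ and is at most $c/(3\nu/4)=\nu/3$ in absolute value. So $\tilde P$ is a strictly positive kernel. By construction,
$$\tilde d\,\tilde P^\pi=\tilde d,\qquad d^*\tilde P^{\pi^*}=d^*.$$

Hence there is an environment in which $\pi$ and $\pi^*$ have state distributions $\tilde d/(1-c)$ and $d^*$. Mix their occupancies in that environment with weights $1-c$ and $c$. Row $s$ of the result is
$$\tilde d(s)\pi_s+c\,d^*(s)\pi_s^*=d(s)(\pi_s+cv_s).$$
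Lemma 1 now gives $\pi+cv\in\Pi$. ∎

### B.3 Proof of Lemma 3

Write $\mu_y=\mu^{\pi_y}$, and let $z$ lie in the convex hull of $\{\mu_y:y\in\mathcal Y\}$. For $M>0$, let $\Gamma(y)\subseteq\mathcal Y$ be the follower's solution set for the reward $M(z-\mu_y)$.

The map $\Gamma$ has closed graph by continuity, and acyclic values by Lemma 4. By (F3), some $y$ lies in $\Gamma(y)$. Its optimality gives
$$M\langle z-\mu_y,\ \mu_{y'}-\mu_y\rangle\le2\tau\|h\|_\infty\qquad\text{for all }y'\in\mathcal Y.$$
Averaging over a convex combination that represents $z$ gives $M\|z-\mu_y\|^2\le2\tau\|h\|_\infty$. Since $M$ is arbitrary and the occupancy set is compact, $z$ belongs to it. ∎

### B.4 Proof of Theorem 1

Lemma 2, with $\pi^*$ optimal in $\Pi$, shows that (a) implies (b). Under (b) the value penalty is sound, which gives (c).

For any continuous parameterization, Lemmas 3 and 1 show that (c) implies (a). Occupancies depend on the environment only through $\bar P$, so environments with uniform $\rho$ and strictly positive $P$ suffice.

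Finally, let $\pi$ be stationary for $F_\lambda(x,\cdot)$. Testing stationarity in the feasible direction $v$ of Lemma 2 gives
$$\lambda\Delta(\pi)\le\lambda\langle\nabla J(\pi),v\rangle\le\langle\nabla_\pi f,v\rangle\le\sqrt2L/\nu.\qquad∎$$

### B.5 Proof of Corollary 1

**(a)** Let $\pi\ne\pi'$ be in $\Pi$. Every $w$ close enough to $\mathbf1$ is linked, because the interval of one state where the policies differ contains all the weights.

Changing only $w_s$ moves the mixture by a nonzero multiple of $(\pi'-\pi)^{(s)}$. So $\operatorname{span}(\Pi-\Pi)$ is closed under each map $v\mapsto v^{(s)}$. It therefore equals $\bigoplus_s\operatorname{span}(\Pi_s-\Pi_s)$.

Since $\Pi$ is convex, its Hausdorff dimension is $\dim\Pi$. Lipschitz maps do not increase Hausdorff dimension, so $d_y\ge\dim\Pi$.

**(b)** Where $\pi_s=\pi_s'$, put $w_s=1$. At every other state choose
$$1\le w_s<\max_a\frac{\pi(a|s)}{\pi'(a|s)}\ \text{ if }\sigma_s=\pi_s',\qquad 1\le\frac1{w_s}<\max_a\frac{\pi'(a|s)}{\pi(a|s)}\ \text{ if }\sigma_s=\pi_s.$$
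Each nonempty $I_s$ then contains both $1$ and $w_s$, so $w$ is linked. Let $w_s$ or $1/w_s$ increase to the stated upper bound. The mixtures converge to some $\hat\pi\in\Pi$.

Suppose $\sigma_s=\pi'_s$. If the bound is infinite, then $\hat\pi_s=\sigma_s$. Otherwise the limiting weight satisfies $w_s\ge1$ and $\pi_s\le w_s\pi_s'$, which gives $\sigma_s/2\le\hat\pi_s\le2\sigma_s$. The other case is symmetric. ∎

### B.6 Proof of Proposition 1

**Small balls.** Let $q,q'$ lie in the ball, put $\ell=\|q-q'\|\le2R$, and let $w$ be linked. All coordinates lie in $[1/4,3/4]$. The interval $\log I_s$ therefore has length
$$|\operatorname{logit}q'_s-\operatorname{logit}q_s|\le\tfrac{16}3|q_s'-q_s|.$$
Hence $b:=\log(\max w/\min w)\le\frac{16}3\sqrt n\,\ell\le\frac8{15}$, and so $e^b-1\le\frac32b\le8\sqrt n\,\ell$.

Put $\beta_s=w_s/(1+w_s)$ and $\beta=\min_s\beta_s$. Then $0\le\beta_s-\beta\le\beta(1-\beta)(e^b-1)$. Thus $q\oplus_wq'$ is within $8\sqrt n\,\beta(1-\beta)\ell^2$ of $(1-\beta)q+\beta q'$. The latter point has distance from the center at most
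$$\sqrt{R^2-\beta(1-\beta)\ell^2}\le R-\frac{\beta(1-\beta)\ell^2}{2R}\le R-10\sqrt n\,\beta(1-\beta)\ell^2.$$
So the mixture lies in the ball.

**Large balls.** Let $u=(e_1+e_2)/\sqrt2$ and $v=e_1-e_2+(n-2)^{-1/2}\sum_{s\ge3}e_s$. For small $\epsilon>0$, take the boundary points
$$q,\,q'=\tfrac12\mathbf1+\sqrt{R^2-3\epsilon^2}\,u\mp\epsilon v.$$
Put $b=2\epsilon\sqrt{n-2}$, $\log w_1=b$ and $\log w_2=-b$. Place the remaining $\log w_s$ at the midpoints of $n-2$ equal pieces of $[-b,b]$.

For $s\ge3$, the interval $\log I_s$ extends at least $4\epsilon/\sqrt{n-2}$ on each side of $\log w_s$, so it covers its piece. Hence $w$ is linked. The component of $q\oplus_wq'-\frac12\mathbf1$ along $u$ is
$$\sqrt{R^2-3\epsilon^2}+\sqrt2\,\epsilon\tanh(b/2)=R+\epsilon^2\Big(\sqrt{2(n-2)}-\frac3{2R}\Big)+O(\epsilon^4).$$
For $R\ge2/\sqrt{n-2}$ and small $\epsilon$, this exceeds $R$. ∎

## C Proofs for Section 4

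### C.1 Proof of Theorem 2

A convex product is closed under all state-wise mixtures. Optimizing over its copies is an ordinary MDP whose actions are the vertices of the sets $\Pi_s$, and hence a linear program. From now on, suppose $\Pi$ is not a product.

**An edge that couples two states.** Suppose every edge of $\Pi$ changed only one row. Let a vertex $\pi$ maximize a linear functional $c$. Each edge direction $e$ at $\pi$ has $\langle c,e\rangle\le0$, and hence $\langle c^{(s)},e\rangle\le0$ for every $s$. So $\pi$ maximizes every $c^{(s)}$. Then $\Pi$ and $\prod_s\Pi_s$ have the same support function, a contradiction.

So some edge $E$ has a direction $v$ with at least two nonzero rows. Let $s_0$ be one of them. The functionals maximized exactly on $E$ form a nonempty open subset of $v^\perp$. Since $v^{(s_0)}$ is not parallel to $v$, one such functional $c$ has $\langle c,v^{(s_0)}\rangle\ne0$.

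Put $\xi(\pi)=\langle c^{(s_0)},\pi\rangle$. By scaling $c$ and adding constants to its rows, we may assume that $\xi(E)=[0,1]$. We may also assume that $\langle c,\pi\rangle\le0$ on $\Pi$, with equality exactly on $E$.

**A perturbation formula.** On $N$ states, take uniform $\rho$ and the kernel $P(s'|s,a)=1/N+\epsilon B(s'|s,a)$. Here each $B(\cdot|s,a)$ sums to zero and has $\ell_1$ norm at most $b$. Equation (2.1) becomes $d^\pi=\rho+\gamma\epsilon\,d^\pi B^\pi$. Substituting it into itself, with $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$, gives
$$\big|NJ(\pi)-\mathbf1^\top r^\pi-\gamma\epsilon\,\mathbf1^\top B^\pi r^\pi\big|\le N\epsilon^2b^2\|r\|_\infty.\tag{C.1}$$

**(a)** Take $r=c$ and $B(\cdot|s_0,a)=(c(s_0,a)-\frac34)(e_{s_0}-\mathbf1/n)$, with $B=0$ at other states. By (C.1),
$$\frac{nJ(\pi)}{\gamma\epsilon}=\frac{\langle c,\pi\rangle}{\gamma\epsilon}+\Big(\xi-\frac34\Big)\Big(\xi-\frac{\langle c,\pi\rangle}n\Big)+O(\epsilon).$$
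Let $K\subseteq\Pi$ be a compact set that meets $E$. As $\epsilon\downarrow0$, the maximum of this expression over $K$ tends to $\max_{K\cap E}\xi(\xi-\frac34)$.

For $K=\{\xi=\frac12\}$, $K=\{\xi\le\frac12\}$ and $K=\Pi$, the limits are $-\frac18$, $0$ and $\frac14$. So for small $\epsilon$, a maximizer of $J$ on $\{\xi\le\frac12\}$ has $\xi<\frac12$ and is not optimal in $\Pi$. It is an infeasible local minimizer of the value penalty. By Theorem 1, $\Pi$ is not link-convex.

**(b)** We reduce from maximum cut. Given a graph on $m$ vertices, use the reward $c$ on each copy of $\mathcal S$. Set
$$B(\cdot\,|(s_0,i),a)=c(s_0,a)\sum_{j\sim i}\big(e_{(s_0,i)}-e_{(s_0,j)}\big),$$
with $B=0$ elsewhere, and take $\epsilon=m^{-4}$. This defines a kernel for large $m$. With $\xi_i=\xi(\pi^i)$, formula (C.1) gives
$$mn\,J=\sum_i\langle c,\pi^i\rangle+\gamma\epsilon\sum_{\{i,j\}\text{ edge}}(\xi_i-\xi_j)^2+O(\epsilon/m).$$

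There is a constant $C_0$ with $\operatorname{dist}(\xi(\pi),[0,1])\le-C_0\langle c,\pi\rangle$ on $\Pi$. Indeed, this holds at the finitely many vertices, and the left side is convex. Clipping each $\xi_i$ to $[0,1]$ therefore changes the second term by at most $O(m\epsilon)\sum_i|\langle c,\pi^i\rangle|$. For large $m$, the nonpositive first term absorbs this change.

The quadratic is convex, so its maximum over $[0,1]^m$ is the size of the maximum cut. This value is attained on $E^m$, where the first term vanishes. Hence $mn\max J/(\gamma\epsilon)$ is within $O(1/m)$ of the maximum cut. An error of $m^{-6}$ in $\max J$ adds $O(1/m)$, so rounding recovers the maximum cut. ∎

### C.2 Proof of Theorem 3

**(a)** Let $Z=\{0,1/\ell,\dots,1\}^k$, so $|Z|=M$. Put $\theta=\ell^{-1/2}$ and $\eta=\theta/(8M)$.

**Representative blocks.** Give each state an independent uniform label $z(s)\in Z$. Let $B_z$ be the set of states with label $z$. For fixed $z$ and $\xi\in[0,1]^{\mathcal S}$, Hoeffding's inequality gives
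$$\Big|\frac Mn\sum_{s\in B_z}\xi_s-\frac1n\sum_s\xi_s\Big|\le\frac\theta8\tag{C.2}$$
except with probability $2\exp(-n/(32\ell M^2))$.

Apply this to $\xi=\mathbf1$, and to $\xi_s=\sum_a\pi(a|s)g_i(s,a)$ for each coordinate $i$ and each $\pi$ in a smallest $\eta$-net. By (4.1) and a union bound, some labeling satisfies all these inequalities for all $z$. Fix that labeling.

The case $\xi=\mathbf1$ gives $\big|M|B_z|/n-1\big|\le\theta/8$. In particular, $|B_z|\ge n/(2M)$. Let $\bar g_z(\pi)$ be the statistic averaged over $B_z$ instead of $\mathcal S$. For policies in the net, (C.2) gives $\|\bar g_z-\bar g\|_\infty\le\theta/4$. Moving a policy by $\eta$ changes each coordinate of $\bar g_z$ by at most $2M\eta$, and each coordinate of $\bar g$ by at most $\eta$. Therefore
$$\|\bar g_z(\pi)-\bar g(\pi)\|_\infty\le\theta\qquad\text{for all }z\in Z,\ \pi\in\Pi.\tag{C.3}$$

**The MDP.** A state with label $z$ pays $\varphi(z)$. After action $a$ at such a state $s$, draw independent Bernoulli variables $U_i$ with mean $g_i(s,a)$ and $V_i$ with mean $z_i$. Put $z'=z+(U-V)/\ell$. This lies in $Z$, because $V_i=z_i$ whenever $z_i\in\{0,1\}$. The next state is uniform in $B_{z'}$.

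**Its return.** Fix $\pi\in\Pi$, and let $z_t$ be the label at time $t$. Given $z_t$, the state is uniform in its block, including at $t=0$. Hence
$$\mathbb E[z_{t+1}\mid z_t]=(1-1/\ell)z_t+\bar g_{z_t}(\pi)/\ell,$$
and each coordinate has conditional variance at most $\ell^{-2}$.

Let $e_t=\mathbb E\|z_t-\bar g(\pi)\|^2$. Convexity of the square and (C.3) give
$$e_{t+1}\le(1-1/\ell)e_t+k\theta^2/\ell+k/\ell^2.$$
Since $e_0\le k$, we get $e_t\le k(1-1/\ell)^t+2k/\ell$. With $1-\gamma=\ell^{-2}$, it follows that $(1-\gamma)\sum_t\gamma^te_t\le3k/\ell$. By Jensen's inequality,
$$|\langle r,\mu^\pi\rangle-\varphi(\bar g(\pi))|\le\Lambda\sqrt{3k/\ell}\le\epsilon.$$

**(b)** Take a smallest $(\epsilon/\Lambda)$-net $\{\pi^i\}$. Give $g$ one coordinate for each ordered pair, namely $g_{ij}(s,a)=\mathbf1[\pi^i(a|s)>\pi^j(a|s)]$. Then $\bar g_{ij}(\pi^i)-\bar g_{ij}(\pi^j)=D(\pi^i,\pi^j)$. Passing to nearest net points gives
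$$D(\pi,\pi')\le\|\bar g(\pi)-\bar g(\pi')\|+4\epsilon/\Lambda\qquad\text{for all }\pi,\pi'\in\Pi.$$
Define
$$\varphi(z)=\min\Big\{1,\ \inf_{\pi'\in\Pi}\big[\Phi(\pi')+\Lambda\|z-\bar g(\pi')\|\big]\Big\}.$$
This function is $\Lambda$-Lipschitz and satisfies $\Phi-4\epsilon\le\varphi\circ\bar g\le\Phi$. Apply (a) with $k=\mathcal N(\epsilon/\Lambda)^2$. ∎

### C.3 Proof of Theorem 4

Some $\pi^\dagger\in\Pi$ has $D(\pi^\dagger,\pi_{y_1})\ge\omega$. Put
$$g(s,a)=\mathbf1[\pi^\dagger(a|s)>\pi_{y_1}(a|s)],\qquad u(y)=\bar g(\pi_y)-\bar g(\pi_{y_1}).$$
Then $u(y_1)=0$, and $u\ge\omega$ at any parameter of $\pi^\dagger$.

For $b\in[0,1]$, let $\varphi$ equal $b$ where $u\le0$, equal $0$ where $u=\omega/2$, and equal $1$ where $u\ge\omega$, with linear interpolation. It is a $(2/\omega)$-Lipschitz function of $\bar g$.

The volume bound gives $\mathcal N(\eta)\le(1+2GR/\eta)^{d_y}$. For a suitable polynomial $C$, Theorem 3(a) therefore applies with $k=1$ and accuracy $\epsilon/2$. Including the regularizer, $|J-\varphi\circ\bar g|\le\epsilon$ on $\Pi$. In particular,
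$$J(\pi_{y_1})\ge b-\epsilon,\qquad \Big|\max_\Pi J-1\Big|\le\epsilon,$$
$$J\le\epsilon\ \text{ on }\{u=\omega/2\},\qquad J\le b+\epsilon\ \text{ on }\{u\le\omega/2\}.$$

**(a)** Take $b=4\epsilon$. The MDP does not depend on $x$, so the gradient used by PBRL is exact. Let $\zeta$ be the step from an iterate $z=(x_t,y_t)$. The projection gives $\langle\nabla F_\lambda(z),\zeta\rangle\le-\|\zeta\|^2/\alpha$. By smoothness, for $\beta\in[0,1]$,
$$F_\lambda(z+\beta\zeta)\le F_\lambda(z)-\frac{\beta-\beta^2/2}{\alpha}\|\zeta\|^2\le F_\lambda(z).$$
So $F_\lambda$ never exceeds its initial value on the polygonal path through the iterates. On this path,
$$J\ge J(\pi_{y_1})-1/\lambda\ge2\epsilon.$$
The path therefore never meets $\{u=\omega/2\}$. It stays in $\{u<\omega/2\}$, where $J\le5\epsilon$.

**(b)** Take $b=1-8\epsilon$. Then $\Delta(y_1)\le10\epsilon$, so $p(y_1)\le5/8$. On $\{u=\omega/2\}$ we have $p\ge1-2\epsilon\ge7/8$. A minimizer of $p$ on $\{u\le\omega/2\}$ thus has $u<\omega/2$, and is a local minimizer on $\mathcal Y$. Its gap is at least $(1-\epsilon)-(b+\epsilon)=6\epsilon$. ∎

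## D Proof of Theorem 5

**(a)** We follow the argument of SYC for their Lemma 12, using our Lemma 2. First let $\tau>0$. Fixing one player's policy gives the other player an MDP with the same $\rho$ and $\gamma$.

Best responses are unique. Indeed, for two distinct policies, the policy $\pi_{1/2}$ in (B.2) belongs to the class by Lemma 1, and the inequality is strict by strong convexity.

Let $\pi_1^*$ be the best response to $\pi_2$, and let $\pi_2^*$ be the best response to $\pi_1$. Danskin's theorem gives
$$\nabla\psi(\pi)=\big(-\nabla_1J(\pi_1,\pi_2^*),\ \nabla_2J(\pi_1^*,\pi_2)\big).$$
Apply Lemma 2 to player 1 against $\pi_2^*$, and to player 2 against $\pi_1^*$. We obtain directions with
$$\langle\nabla_1J(\pi_1,\pi_2^*),v_1\rangle\ge J(\pi_1^*,\pi_2^*)-J(\pi_1,\pi_2^*),$$
$$-\langle\nabla_2J(\pi_1^*,\pi_2),v_2\rangle\ge J(\pi_1^*,\pi_2)-J(\pi_1^*,\pi_2^*).$$
Adding these shows that $v=(v_1,v_2)$ satisfies $-\langle\nabla\psi(\pi),v\rangle\ge\psi(\pi)$. Also $\pi+\frac{\nu^2}4v\in\Pi_1\times\Pi_2$ and $\|v\|\le2/\nu$. Both stated bounds follow as in Appendix B.4.

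At a minimizer of $\psi$, gradient dominance forces $\psi=0$, so an equilibrium exists. For $\tau=0$, take a limit point of equilibria as $\tau\downarrow0$. It is an equilibrium because the returns converge uniformly.

**(b)** By Lemma 1, there is an environment in which some convex combination $z$ of occupancies from $\Pi_1$ is the occupancy of a policy $\sigma\notin\Pi_1$. Give player 2 the action set $\mathcal A$ and no influence on transitions. Set
$$r(s,a,b)=M\big(\sigma(b|s)-\mathbf1[a=b]\big).$$

Against any $\pi_2$, the unregularized payoff is linear in player 1's occupancy and equals zero at $z$. So some policy in $\Pi_1$ earns at least zero.

Against any $\pi_1\in\Pi_1$, player 2 can hold the unregularized payoff to
$$-M\sum_sd^{\pi_1}(s)\max_b\big(\pi_1(b|s)-\sigma(b|s)\big).$$
Since $\Pi_1$ is compact and excludes $\sigma$, this is at most $-Mc$ for some constant $c>0$.

The regularizers change each payoff by at most $2\tau\|h\|_\infty$. Therefore $\psi\ge Mc-4\tau\|h\|_\infty$ everywhere, which is positive for large $M$. ∎
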